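\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vol}{\mathrm{vol}}
\newenvironment{prf}[1][Proof]{\par\noindent\textbf{#1.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}
\title{Limits of smooth improvement in estimating the ratio of variance components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Mondal and Patra improved the best equivariant estimator of the ratio of variance components in the balanced one-way model by a smooth estimator that uses the grand mean. This paper examines how far that method can be taken. We first allow negative intraclass correlation, as their invariance argument does. Their smooth estimator is then admissible under the quadratic, entropy and symmetric losses whenever it is defined. We next add one fixed within-group covariate, so that the method yields the classical double shrinkage estimator of a ratio of two normal variances. Let $p_1$ and $p_2$ be the numerator and denominator degrees of freedom. Under quadratic loss ($p_2\ge5$), this estimator is admissible if and only if $p_1\le5$ and $p_2\le11$. Under entropy loss ($p_2\ge3$), it is admissible if and only if $p_1\le7$ and $p_2\le9$. The thresholds come from complex zeros of an incomplete beta function, and every dominating estimator must depend on the unit of measurement. Finally, we impose a non-negative between-group variance in the covariate model and restrict the prior accordingly. The resulting generalized Bayes estimator is inadmissible for at least seven groups under quadratic loss and at least nine under entropy loss. The inadmissibility proofs are non-constructive.
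\end{abstract}
\end{frontmatter}

\section{Introduction}

Grouped measurements, such as repeated assays of several batches, are often described by the balanced one-way random effects model
\begin{equation}\label{m1}
y_{ij}=\mu+a_i+e_{ij},\qquad i=1,\dots,n_1,\quad j=1,\dots,n_2,
\end{equation}
with independent $a_i\sim N(0,\sigma_1^2)$ and $e_{ij}\sim N(0,\sigma_2^2)$. The relative size of the two components is measured by $\sigma_r=\sigma_1^2/\sigma_2^2$ or by $\lambda=1+n_2\sigma_r$. Mondal and Patra \cite{MP} obtained a smooth estimator of $\lambda$ that dominates the best equivariant estimator (BEE), and proposed extending the approach to mixed models. We ask whether their estimator can be improved again, and whether the answer survives that extension. For the second question we add a single fixed effect:
\begin{equation}\label{m2}
y_{ij}=\mu+\mu' t_j+a_i+e_{ij},
\end{equation}
where the $t_j$ are known, not all zero, and sum to zero. We call (\ref{m1}) Model I and (\ref{m2}) Model II.

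The decision-theoretic literature on this ratio consists mainly of successive improvements. Loh \cite{Loh} dominated the likelihood-based estimators. Das, Meneghini and Giri \cite{DMG} showed that Loh's estimator is itself inadmissible, and Das \cite{Das} gave non-negative improvements. The estimators of \cite{MP} use the techniques of Stein \cite{St64}, Brewster and Zidek \cite{BZ} and Kubokawa \cite{K94} under a general convex loss.

For a single normal variance the chain of improvements has an end, since Proskin \cite{Pr} proved that the Brewster--Zidek estimator is admissible. For a ratio of two normal variances, Gelfand and Dey \cite{GD} proved that the BEE is inadmissible. Kubokawa \cite{K94} constructed double shrinkage estimators, which use both sample means. Product and generalized Bayes versions were studied in \cite{GK,KS,BIK}. Kubokawa \cite{K14} showed that the generalized Bayes double shrinkage estimator dominates the usual estimator under quadratic loss. To our knowledge, its admissibility has not been determined.

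We work with the loss $L(\delta/\lambda)$, where $L$ is one of the three functions for which \cite{MP} gives explicit estimators:
\[
L_1(t)=(t-1)^2,\qquad L_2(t)=t-\ln t-1,\qquad L_3(t)=t+1/t-2 .
\]

We now pass to canonical form. Let $Z_1=\sqrt{n_1n_2}\,\bar y$, let $S_1$ be the between-group sum of squares, and let $S_2$ be the within-group residual sum of squares. In Model II put $Z_2=\sum_{i,j}t_jy_{ij}/(n_1\sum_jt_j^2)^{1/2}$. These statistics are sufficient and independent, and
\[
S_i\sim\chi^2_{p_i}/\alpha_i,\qquad Z_i\sim N(\mu_i,1/\alpha_i),\qquad \alpha_2=1/\sigma_2^2,\qquad \lambda=\alpha_2/\alpha_1 .
\]
Here $p_1=n_1-1$, while $p_2=n_1(n_2-1)$ in Model I and $p_2=n_1(n_2-1)-1$ in Model II. By convexity we need only consider estimators based on these statistics. Our proofs allow arbitrary positive integers $p_1,p_2$, subject to the condition below. Thus Model II also covers two normal samples of sizes $p_1+1$ and $p_2+1$.

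Two parameter spaces must be distinguished. The condition $\sigma_1^2\ge0$ gives the space $\Theta_+=\{\lambda\ge1\}$. The same normal family exists on $\Theta=\{\lambda>0\}$, where $\lambda<1$ means negative intraclass correlation. The group used in \cite{MP} acts on $\Theta$, and the dominance arguments there do not use $\lambda\ge1$.

Define
\[
(b_1,b_2,k)=\Big(\frac{p_1}2+1,\frac{p_2}2-2,1\Big),\quad \Big(\frac{p_1}2,\frac{p_2}2-1,1\Big),\quad \Big(\frac{p_1}2-1,\frac{p_2}2-1,2\Big)
\]
for $L_1,L_2,L_3$ respectively. We always assume $b_1,b_2>0$, which is the condition for the BEE to exist. Put $d_i=b_i+\frac12$, $\partial_i=-2\,\partial/\partial S_i$ and
\begin{equation}\label{est}
A_i=\int_0^1(S_i+t^2Z_i^2)^{-d_i}\,dt,\qquad
\delta_*=\left(\frac{A_1\,\partial_2^kA_2}{A_2\,\partial_1^kA_1}\right)^{1/k},
\end{equation}
except that $A_2=S_2^{-b_2}$ in Model I. In Model II, $\delta_*$ is the generalized Bayes double shrinkage estimator for the product of two Brewster--Zidek priors.

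\begin{example}
Let $U_i=|Z_i|/\sqrt{S_i}$ and $J_j=\int_0^{U_1}(1+s^2)^{-(p_1+j)/2}ds$. In Model I, $\delta_*=\varphi\, S_1/S_2$, where $\varphi$ equals
\[
\frac{(p_2-4)J_3}{(p_1+3)J_5},\qquad \frac{(p_2-2)J_1}{(p_1+1)J_3},\qquad
\left(\frac{p_2(p_2-2)J_{-1}}{(p_1^2-1)J_3}\right)^{1/2}
\]
under $L_1,L_2,L_3$. These are the smooth boundary estimators of \cite{MP}.
\end{example}

\begin{remark}
The formula for $L_3$ is printed in \cite{MP} with $J_1$ in place of $J_{-1}$. The version above solves the boundary equation of that paper and has the required limit as $U_1\to\infty$.
\end{remark}

Section \ref{s2} expresses the Bayes risk difference in a convenient form and locates the complex zeros of $A_i$. Section \ref{s3} proves that $\delta_*$ is admissible on $\Theta$ in Model I. Sections \ref{s4} and \ref{s5} show that in Model II, under $L_1$ or $L_2$, it is admissible on $\Theta$ exactly when $\max(b_1,b_2)<4$. Section \ref{s5} also treats $\Theta_+$.

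We use Blyth's method \cite{Bl} for admissibility and Stein's converse \cite{St55} for inadmissibility. The guiding link with recurrence is due to Brown \cite{Br71}. That nuisance coordinates can make a scalar generalized Bayes estimator inadmissible goes back to Berger \cite{Be} and Brown \cite{Br79}. Section \ref{s5} adapts the idea that a slightly thickened plane is transient, for which see Lyons \cite{Ly}.

\section{Preliminary results}\label{s2}

In this section we collect two lemmas. The letters $C,c$ denote positive constants that do not depend on the prior, and $\asymp$ denotes equality up to such factors. Put
\[
X_i=S_i+Z_i^2,\qquad \chi_i=\ln X_i,\qquad \rho_i=\ln(X_i/S_i),\qquad dw=\prod_i\frac{dS_i\,dZ_i}{S_i\sqrt{X_i}} .
\]
For functions that are even in each $Z_i$, we have $dw=\prod_i(1-e^{-\rho_i})^{-1/2}d\chi_i\,d\rho_i$. Formulas are written for Model II. In Model I, delete $Z_2,\mu_2,X_2$, replace $d_2$ by $b_2$, and take $dS_2/S_2$ as the second factor of $w$.

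Dropping the index, we have
\begin{equation}\label{A}
\begin{gathered}
A=\frac{S^{-b}}{|Z|}\int_0^U(1+s^2)^{-d}ds\asymp S^{-b}X^{-1/2},\qquad A\ge X^{-d},\\
S\frac{\partial A}{\partial S}=-bA-\frac12X^{-d},\qquad \partial^jA\asymp S^{-j}A .
\end{gathered}
\end{equation}
The last relation is the first with $d+j$ in place of $d$. In particular $\delta_*\asymp S_1/S_2$, so its risk $\mathcal R(\theta,\delta_*)$ is bounded.

A \emph{mixture} is a finite function of the form
\[
m=\int\prod_i\exp\big[-\alpha_i\{S_i+(Z_i-\mu_i)^2\}/2\big]\,\Pi(d\alpha,d\mu),
\]
where $\Pi$ is a nonzero positive measure. In each pair of variables it is holomorphic on the convex domain $\mathcal T=\{(S,Z)\in\mathbb C^2:\re S>(\im Z)^2\}$, and
\begin{equation}\label{mod}
|m(S,Z)|\le m\big(\re S-(\im Z)^2,\ \re Z\big).
\end{equation}
A Gaussian and a gamma integral show that $A$ is a mixture with density
\begin{equation}\label{P0}
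c\,\alpha^b\int_0^\infty\frac{e^{-\alpha\mu^2s^2/2}}{1+s^2}\,ds\asymp\alpha^b(1+\alpha\mu^2)^{-1/2}.
\end{equation}

To a prior $\pi$ we attach the mixture $m$ with $\Pi=\alpha_1^{d_1}\alpha_2^{d_2}\pi$, and we put
\[
H=\frac m{A_1A_2},\qquad H_i=\frac{\partial_i^km}{\partial_i^k(A_1A_2)}>0 .
\]
Let $\pi_*$ be the prior with $H=1$. For finite $\pi$, let $\Delta(\pi,\delta)$ be $\int\mathcal R(\theta,\delta)\,d\pi$ minus its infimum over all estimators.

\begin{lemma}\label{reg}
We have $\pi(\Theta)\asymp\int H\,dw$. If $\pi$ is finite and $\delta=f\delta_*$, then $\Delta(\pi,\delta)\asymp\int\Phi\,dw$, where $\Phi$ equals
\[
\frac{(fH_1-H_2)^2}{H_1},\qquad H_2\,L_2\Big(\frac{fH_1}{H_2}\Big),\qquad \Big(\sqrt{fH_1}-\sqrt{H_2/f}\Big)^2
\]
under $L_1,L_2,L_3$. For $f=1$, we have $\Phi\le(H_1-H_2)^2/H_1$ in all three cases.
\end{lemma}

\begin{prf}
The integral of $m\prod_iS_i^{b_i-1}$ over the sample space is a constant multiple of $\pi(\Theta)$. Also $\prod_iS_i^{b_i-1}A_i\,dS_i\,dZ_i\asymp dw$. This gives the first claim.

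The operator $\partial_i$ multiplies the integrand of $m$ by $\alpha_i$. Apart from the factor $c\prod_iS_i^{p_i/2-1}$ and terms free of $\delta$, the unnormalized posterior losses are therefore
\[
\delta^2\partial_1m-2\delta\,\partial_2m,\qquad \delta\,\partial_1m-(\ln\delta)\,\partial_2m,\qquad \delta\,\partial_1^2m+\delta^{-1}\partial_2^2m .
\]
Subtract their minima, substitute $\delta=f\delta_*$, and use (\ref{A}). This compares the excess posterior loss with $\Phi\,dw$ pointwise. The last claim uses $L_2(t)\le(t-1)^2/t$.
\end{prf}

On $\mathcal T$, both $S$ and $X$ have positive real part, and
\[
A=X^{-d}g(S/X),\qquad g(v)=\int_0^1\{t^2+(1-t^2)v\}^{-d}dt .
\]
Since $\mathcal T=\{\re(X+S)>|X-S|\}$, the ratio $v=S/X$ has positive real part. Every such $v$ occurs, as is seen by taking $X=1/(1+v)$.

\begin{lemma}\label{zero}
Let $2b$ be a positive integer. Then $g$ has exactly $2\lfloor b/4\rfloor$ zeros in $\re v>0$. Hence $A$ has a zero in $\mathcal T$ if and only if $b\ge4$. If $b<4$, then for some $\epsilon_0>0$ the function $\ln g(e^u)$ is holomorphic with bounded derivative on $|\im u|<\pi/2+\epsilon_0$.
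\end{lemma}

\begin{prf}
The function $g$ is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$. By (\ref{A}) and analytic continuation from $0<v<1$, for non-real $v$ we have
\begin{equation}\label{g}
2g(v)=v^{-b}(1-v)^{-1/2}\{B-I(v)\},\qquad I(v)=\int_0^vs^{b-1}(1-s)^{-1/2}ds,\quad B=I(1).
\end{equation}
Thus $g(v)\sim\frac12Bv^{-b}$ as $v\to0$. We also have $2g(v)=\int_0^1(1-s)^{-1/2}\{1+s(v-1)\}^{-d}ds$. As $v\to\infty$, this gives $g(v)\sim1/\{2(d-1)v\}$ if $d>1$, and $g(v)\sim(\ln v)/(2v)$ if $d=1$. These limits are uniform for $|\arg v|\le3\pi/4$.

For $y>0$, $I(iy)=e^{i\pi b/2}\int_0^ys^{b-1}(1-is)^{-1/2}ds$ has argument in the open interval $(\pi b/2,\pi b/2+\pi/4)$. This interval contains no multiple of $2\pi$. Hence $B-I(iy)\notin(-\infty,0]$, and $g(iy)\ne0$. As $y\to\infty$, the modulus of $I(iy)$ diverges and its argument tends to the upper endpoint. The argument of $B-I(iy)$ therefore changes along $(0,\infty)$ by
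\[
\tau=\pi b/2-3\pi/4-2\pi\lfloor b/4\rfloor .
\]

Now follow the boundary of a large annular sector in the first quadrant. The limiting changes of $\arg g$ are $0$ on the real axis, $-\pi/2$ on the large arc, $-\pi/4-\tau$ on the imaginary axis, and $\pi b/2$ on the small arc. Their sum is $2\pi\lfloor b/4\rfloor$. The argument principle and conjugation give the count.

If $b<4$, the asymptotics and compactness show that $g$ has no zero in a slightly wider sector. Cauchy's estimate, applied to the asymptotics, bounds $vg'(v)/g(v)$ near $0$ and $\infty$.
\end{prf}

\begin{example}
For $b=4$ we have $35v^4g(v)=5v^3+6v^2+8v+16$. Since $6\cdot8<5\cdot16$, the Routh--Hurwitz criterion confirms that there are two zeros with positive real part.
\end{example}

\section{Admissibility of the smooth improved estimator}\label{s3}

In this section we construct priors by prescribing $H$. Write $u=(\ln S_1,\ln X_1,\ln S_2,\ln X_2)$ and fix a small $\epsilon_0>0$. Let $\mathcal U$ be the convex set of complex $u$ with all $|\im u_j|<2$ and $|\im(\ln S_i-\ln X_i)|<\pi/2+\epsilon_0$. Call $\phi$ \emph{$\epsilon$-flat} if it is holomorphic on $\mathcal U$, real at real points, and satisfies $|\nabla\phi|\le\epsilon$.

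\begin{lemma}\label{inv}
If $\epsilon$ is small enough and $\phi$ is $\epsilon$-flat, then $H=e^\phi$ comes from a prior $\pi$. Moreover,
\[
\tfrac12H(o)\le\frac{d\pi}{d\pi_*}(\theta)\le2H(o),
\]
where $o=o(\theta)$ is the sample point $S_i=1/\alpha_i$, $Z_i=\mu_i$.
\end{lemma}

\begin{prf}
Put $m=A_1A_2e^\phi$. In the coordinates $(X,Z)$, the domain $\mathcal T$ is the tube $\re X>(\re Z)^2$, and mixtures are Laplace transforms in $(\alpha_i,\alpha_i\mu_i)$. We invert the transform $\partial_1^2\partial_2^2m$.

We first estimate it on the vertical plane through $o$. By rescaling each pair we may take $\alpha_i=1$. In each factor the plane is
\[
Z=\mu+it,\qquad X=X_0+is,\qquad S=1+t^2+i(s-2\mu t),\qquad X_0=1+\mu^2 .
\]
On it, $|S|\ge1+t^2$ and $X_0\le|X|\le2X_0|S|$. Hence $|u-u(o)|\le C(1+\ln|S_1S_2|)$. For small $\epsilon$, Cauchy's estimates bound $e^{\phi-\phi(o)}-1$ and its $u$-derivatives up to order four by $C\epsilon|S_1S_2|^{1/8}$.

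The angle between $S$ and $X$ is less than $\pi/2$. So for $j\le2$,
\[
|\partial^jA|\le C\min(|S|,|X|)^{-j}\hat A,\qquad \hat A=\int_0^1\{(1-y^2)|S|+y^2|X|\}^{-d}dy .
\]
By (\ref{A}), $\hat A\le CX_0^{-1/2}$. The expression in braces is at least one and $d\ge1$, so also $\hat A\le C|S|^{-3/4}$. Consequently
\begin{align*}
&\iint\hat A\,(|S|^{-2}+|X|^{-2})\,|S|^{1/8}ds\,dt\\
&\qquad\le CX_0^{-1/2}\iint|S|^{-15/8}ds\,dt+C\iint\frac{ds\,dt}{(1+t^2)^{5/8}|X|^2}\le CX_0^{-1/2}.
\end{align*}
In Model I the second factor contributes $\int|1+is|^{-b_2-15/8}ds<\infty$. By Leibniz's rule,
\begin{equation}\label{L1}
\int\big|\partial_1^2\partial_2^2\{A_1A_2(e^{\phi-\phi(o)}-1)\}\big|\le C\epsilon\prod_i(1+\mu_i^2)^{-1/2}.
\end{equation}

The same estimates show that $\partial_1^2\partial_2^2m$ is integrable on every vertical plane. The bound is locally uniform and grows at most polynomially as $\re X_i\to\infty$. By Cauchy's theorem, the inverse Laplace integral does not depend on the plane. Letting $\re X_i\to\infty$ shows that it vanishes for $\alpha_i<0$.

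Write the resulting mixing density as $\alpha_1^2\alpha_2^2P_\phi$. It is real by conjugation, and $P_0$ is the mixing density of $A_1A_2$. Evaluate it on the plane through $o$, where the kernel has constant modulus $e^{-1}$. Then (\ref{P0}) and (\ref{L1}) give
\[
|e^{-\phi(o)}P_\phi-P_0|\le C\epsilon P_0 .
\]
For small $\epsilon$, $P_\phi$ is thus positive and defines a finite mixture $m'$. Fourier inversion gives $\partial_1^2\partial_2^2m'=\partial_1^2\partial_2^2m$. Both $m$ and $m'$, with their $S$-derivatives, vanish as either $S_i\to\infty$. Hence $m'=m$.
\end{prf}

For $0<\eta\le1$ and $R\ge M$, define
\[
K(t)=(1+t/M)^{-\eta}(1+t/R)^{-2},\qquad \psi(t)=\eta+\frac{M+t}{R+t}.
\]
Then $|K^{(j)}|\le CK\psi(M+t)^{-j}$ for $j=1,2$, and
\begin{equation}\label{J}
\mathcal J:=\int_0^\infty\frac{K\psi^2}{M+t}\,dt\le2\eta+2\int_0^\infty\frac{(1+Rs/M)^{-\eta}}{(1+s)^3}\,ds\longrightarrow0
\end{equation}
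as first $R\to\infty$ and then $\eta\to0$.

Let $Q$ be a sum of squares and fourth powers of real linear forms in $u$. For large $M$ we have $\re\{M+Q(u)\}\ge\frac12\{M+Q(\re u)\}$ on $\mathcal U$. Hence $\ln K(Q)$ is $CM^{-1/4}$-flat, uniformly in $\eta$ and $R$. We fix $M$ so large that Lemma \ref{inv} applies and that $H_i\ge H/2$, which is possible by (\ref{A}).

\begin{theorem}\label{t1}
In Model I, $\delta_*$ is admissible on $\Theta$ under each of $L_1$, $L_2$ and $L_3$.
\end{theorem}

\begin{prf}
Let $\beta_i=b_i$ if $k=1$, and $\beta_i=b_i(b_i+1)/(2b_i+1)$ if $k=2$. Put
\[
\nu=\beta_1\ln S_1+\beta_2\ln S_2,\qquad Q=\nu^4+\chi_1^4+\rho_1^2,\qquad P=M+Q,\qquad H=K(Q).
\]
For $t\ge1$,
\begin{equation}\label{vol}
w\{P\le t\}\le Ct,\qquad \int_{P\le t}e^{-\rho_1}dw\le C\sqrt t .
\end{equation}
Thus the prior $\pi$ given by Lemma \ref{inv} is finite.

In the coordinates $(\nu,\chi_1,\rho_1)$,
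\[
S_1\frac{\partial}{\partial S_1}=\beta_1\frac{\partial}{\partial\nu}+e^{-\rho_1}\frac{\partial}{\partial\chi_1}-(1-e^{-\rho_1})\frac{\partial}{\partial\rho_1},\qquad
S_2\frac{\partial}{\partial S_2}=\beta_2\frac{\partial}{\partial\nu}.
\]
By (\ref{A}), the first two logarithmic derivatives of $A_1$ with respect to $\ln S_1$ agree with those of $S_1^{-b_1}$ up to $O(e^{-\rho_1/2})$. Leibniz's rule and the choice of $\beta_i$ now give, for both $i$,
\[
H_i=H-\frac{\partial H}{\partial\nu}+O\Big(e^{-\rho_1/2}|\nabla H|+\Big|\frac{\partial H}{\partial\rho_1}\Big|+|\nabla^2H|\Big).
\]
Hence $|H_1-H_2|\le CH\psi(Q)(e^{-\rho_1/2}P^{-1/4}+P^{-1/2})$. Apply Lemma \ref{reg}, split the integral over dyadic ranges of $P$, and use (\ref{vol}). This gives
\[
\Delta(\pi,\delta_*)\le C\int K(Q)\psi(Q)^2\big(e^{-\rho_1}P^{-1/2}+P^{-1}\big)dw\le C\mathcal J\longrightarrow0 .
\]

Since $H\ge(1+Q/M)^{-3}$, all these priors exceed one fixed nonzero measure. If $\delta$ dominated $\delta_*$, strict convexity would give $(\delta+\delta_*)/2$ a strictly smaller risk everywhere. Then $\Delta(\pi,\delta_*)$ would stay bounded away from zero, a contradiction.
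\end{prf}

\begin{corollary}
In Model I, under $L_1$, $L_2$ or $L_3$, an estimator that dominates $\delta_*$ on $\Theta_+$ has larger risk than $\delta_*$ at some point with $\lambda<1$.
\end{corollary}

The truncation $\max(\delta_*,1)$ is such an estimator. Thus the restriction $\sigma_1^2\ge0$ is the only remaining source of improvement.

\section{Admissibility of the double shrinkage estimator}\label{s4}

From now on we consider Model II under $L_1$ or $L_2$. Put $\ell_i=\ln A_i$, and let $D_i$ denote differentiation with respect to $\ell_i$ when only $S_i$ varies. Then
\begin{equation}\label{D}
H_i=H+D_iH,\qquad H_1-H_2=(D_1-D_2)H .
\end{equation}
Call an estimator \emph{unit-free} if it does not change when all observations are multiplied by the same positive constant.

\begin{theorem}\label{t2}
Consider Model II on $\Theta$ under $L_1$ or $L_2$.
\begin{itemize}
\item[(i)] If $\max(b_1,b_2)<4$, then $\delta_*$ is admissible.
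\item[(ii)] For all $b_1,b_2$, no unit-free estimator dominates $\delta_*$.
\end{itemize}
\end{theorem}

\begin{prf}
By (\ref{A}), $D_i\chi_i=O(e^{-\rho_i})$ and $D_i(b_i\rho_i)=1+O(e^{-\rho_i/2})$.

(i) Put $\nu=\ell_1+\ell_2$, $Q=\chi_1^2+\chi_2^2$ and $H=K(Q)(1+\nu^2/M)^{-2}$. By Lemma \ref{zero}, $\nu$ is holomorphic on $\mathcal U$ with bounded gradient and bounded imaginary part. So Lemma \ref{inv} applies for large $M$. Since $(D_1-D_2)\nu=0$,
\begin{equation}\label{Phi}
\Phi\le C\,\frac{H\psi(Q)^2}{M+Q}\,(e^{-\rho_1}+e^{-\rho_2}).
\end{equation}
Now $\nu=\sum_i(b_i\rho_i-d_i\chi_i)+O(1)$. Integrate $(1+\nu^2/M)^{-2}$ against $\prod_i(1-e^{-\rho_i})^{-1/2}d\rho_i$. The result is at most $C(1+\sqrt Q)$, so the prior is finite. With the extra factor $e^{-\rho_1}+e^{-\rho_2}$ the result is at most $C$. Hence $\Delta(\pi,\delta_*)\le C\mathcal J$, and we conclude as in Theorem \ref{t1}.

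(ii) Take $H=K(Q)$ with $Q=(\chi_1-\chi_2)^2+(b_1\rho_1+b_2\rho_2)^2$. Lemma \ref{inv} applies and (\ref{Phi}) holds again. The prior is scale invariant, by uniqueness of Laplace transforms. So is the joint measure of the parameter and the data.

Both $\{1\le\alpha_1<e\}$ and $W=\{0\le\chi_1<1\}$ are fundamental domains for rescaling the observations by integer powers of $\sqrt e$. Invariant functions therefore have the same integral over these two sets. The proof of Lemma \ref{reg} gives $\pi\{1\le\alpha_1<e\}\asymp\int_WH\,dw$ and, for unit-free $\delta$,
\[
\int_{1\le\alpha_1<e}\{\mathcal R(\theta,\delta_*)-\mathcal R(\theta,\delta)\}\,d\pi\le C\int_W\Phi\,dw .
\]
For $t\ge1$ the set $W\cap\{Q\le t\}$ has $w$-measure at most $Ct^{3/2}$, so the restricted prior is finite. The integral of $e^{-\rho_1}+e^{-\rho_2}$ over this set is at most $Ct$. Hence the right side is at most $C\mathcal J$, and the same contradiction follows.
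\end{prf}

\section{Inadmissibility of the double shrinkage estimator}\label{s5}

In this section we prove the converse of Theorem \ref{t2}(i). It applies to every even estimator that approaches $\delta_*$ at a power rate in one tail.

\begin{theorem}\label{t3}
Consider Model II under $L_1$ or $L_2$. Suppose that $b_1\ge4$ and $F=S_1/S_2$, or that $b_2\ge4$ and $F=S_2/S_1$. Let $\delta$ be even in each $Z_i$. Assume that, for some $\epsilon>0$,
\[
|\delta/\delta_*-1|\le F^{-\epsilon}\quad\text{whenever $F$ exceeds some constant.}
\]
Then $\delta$ is inadmissible on $\Theta$ and on $\Theta_+$.
\end{theorem}

The priors of Theorem \ref{t2}(i) were concentrated in $\nu$ and spread over a plane. A complex zero of $A_i$ forces a prior with small $\Delta$ to spread in $\nu$ as well. We show that this extra direction keeps $\Delta$ away from zero.

\subsection{Coordinates and local estimates}

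Let $\pi$ be finitely supported and invariant under sign changes of $\mu_1,\mu_2$. Write $\Delta=\Delta(\pi,\delta)$. Since $L_2(t)\ge(t-1)^2/\{2\max(1,t)\}$, for large $F$ we have
\begin{equation}\label{low}
\frac{(H_1-H_2)^2}{H_1+H_2}\le C\Phi+CF^{-2\epsilon}(H_1+H_2),\qquad\text{where }\int\Phi\,dw\le C\Delta .
\end{equation}
Our lower bound for $\Delta$ uses the loss and the estimator only through (\ref{low}), which is symmetric in the indices. We may thus assume $b_1\ge4$ and $F=S_1/S_2$.

Since $H$ is even, we ignore the signs of the $Z_i$. We use the coordinates $\ell_i$ and $z_i=2d_i\ln|Z_i|$, and put $r_i=z_i+\ell_i$. By (\ref{A}), $r_i$ is a function of $U_i$ that increases from $-\infty$ to $\infty$. With $r^+=\max(r,0)$,
\begin{equation}\label{co}
b_i\le-\frac{\partial\ell_i}{\partial\ln S_i}\le d_i,\qquad b_i\rho_i=r_i^++O(1),\qquad d_i\ln S_i=-\ell_i-\frac{r_i^+}{2b_i}+O(1).
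\end{equation}

A \emph{line} is a curve on which $z_1$, $z_2$ and $\nu=\ell_1+\ell_2$ are constant. We label it by
\[
x=-z_2,\qquad r=r_1+r_2=z_1+z_2+\nu,\qquad \nu,
\]
and give the set of lines Lebesgue measure. Along a line, $dH/dr_1=H_1-H_2$ by (\ref{D}), and $-d\ln F/dr_1\asymp1$.

For a large number $F_0$, define the \emph{core} $\mathcal C=\{r_1\ge0,\ r_2\ge0,\ F\ge F_0\}$. On it, $dw\asymp dx\,dr\,d\nu\,dr_1$. For a line $\Gamma$, let $G(\Gamma)$ be the maximum of $H$ on $\Gamma\cap\mathcal C$, or zero if this set is empty. The constants in the next three lemmas do not depend on $F_0$.

For a sample point $\p$, let $B_M(\p)$ be the box of points $\q$ with
\[
|\ln S_i(\q)-\ln S_i(\p)|\le M,\qquad |Z_i(\q)-Z_i(\p)|\le M\sqrt{S_i(\p)},\qquad i=1,2 .
\]
On this box $S_i$, $X_i$ and $A_i$ vary by bounded factors. By \emph{normalizing at $\p$} we mean the location and scale change that sends each pair of $\p$ to $(1,0)$. It preserves the class of mixtures and the measure $d\vol=\prod_iS_i^{-3/2}dS_i\,dZ_i$.

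With a constant $M_1\ge2$ to be fixed in Lemma \ref{rig}, put
\[
h(\p)=\sup_{B_{M_1}(\p)}H,\qquad E(\p)=\int_{B_1(\p)}\frac{(H_1-H_2)^2}{H_1+H_2}\,d\vol,\qquad E_\delta(\p)=\int_{B_1(\p)}\Phi\,d\vol .
\]
A \emph{jump in $Z_i$} changes $z_i$ and keeps $\ell_1$, $\ell_2$ and the other $z$-coordinate fixed.

\begin{lemma}\label{loc}
\begin{itemize}
\item[(i)] For each $0<\zeta<\frac12$, we have $|H_1-H_2|\le Ch(\p)^{1-\zeta}E(\p)^\zeta$ on $B_1(\p)$. Also $E\le Ch$, and $E\le CE_\delta+CF^{-2\epsilon}h$ where $F\ge F_0$.
\item[(ii)] If $r_i(\p)=-T$ with $T$ large, a jump from $\p$ that decreases $|Z_i|$ changes $H$ by at most $Ce^{-cT}h(\p)$.
\item[(iii)] There is a constant $M_2\ge M_1$ such that $h(\p)\le C\int_{B_{M_2}(\p)\cap\mathcal C}H\,d\vol$ whenever $F(\p)\ge F_0$.
\end{itemize}
\end{lemma}

\begin{prf}
Normalize at $\p$. Apply (\ref{mod}) and Cauchy's estimates to $m$ and to the $A_i$, and use the lower bounds in (\ref{A}). Each derivative of $H,H_1,H_2$ of fixed order is then $O(h)$ on $B_1$. With (\ref{low}), this gives the two bounds on $E$. It also gives $\|H_1-H_2\|_2^2\le ChE$. The first claim of (i) follows by taking $n$ large in the interpolation inequality
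\[
\|f\|_\infty\le C\|f\|_2^{n/(n+2)}\|f\|_{C^n}^{2/(n+2)}
\]
on a four-dimensional box.

In (ii), $U_i=O(e^{-cT})$ and $\ell_i=-d_i\ln S_i+O(U_i^2)$ at both ends of the jump. Their normalized distance is therefore $O(e^{-cT})$.

For (iii), put $\varrho=(e^{-M_1}/2)^{1/2}$. Let $(S,Z)$ be a normalized pair of a point of $B_{M_1}$, and let $\mu$ be real. If $S'\le\varrho^2$ and $Z'$ lies within $\varrho$ of $Z$ on the side of $\mu$, then
\[
S'+(Z'-\mu)^2\le S+(Z-\mu)^2 .
\]
Discard those $Z'$ within $\varrho/4$ of the image of the origin. A set of length at least $\varrho/2$ remains. Take $S_1'\in[\eta,2\eta]$ and $S_2'\in[\eta/2,\eta]$, with $\eta$ a small constant. All points with these $S_i'$ and with undiscarded $|Z_i'|\le M_1+1$ have $r_i\ge0$ and $F\ge F(\p)$. So they lie in $B_{M_2}\cap\mathcal C$ for a suitable $M_2$. The mixture kernel at any point of $B_{M_1}$ is thus at most $C$ times its integral over $B_{M_2}\cap\mathcal C$. Integrate against $\Pi$.
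\end{prf}

The next lemma is the only place where the zero of $A_1$ is used. We need the following form of the two-constants theorem (see \cite[Chapter 4]{Kl}). Let $\mathcal O\subset\mathbb C^2$ be a bounded domain, let $\mathcal O_1\subset\mathcal O$ be compact, and let $\mathcal O_0\subset\mathcal O$ contain a ball of $\mathbb R^2$ or of $\mathbb C^2$. Then there is $c\in(0,1)$ such that $\sup_{\mathcal O_1}|f|\le(\sup_{\mathcal O_0}|f|)^c$ for every holomorphic $f$ with $|f|\le1$ on $\mathcal O$.

\begin{lemma}\label{rig}
There are $M_1$ and $\gamma\in(0,\frac12)$ with the following property. Let $r_1(\p)\le0$, and let $\p_s$ be obtained from $\p$ by changing $S_2$ so that $\ell_2$ increases by $s$. For $s^*\ge0$ and $T\ge1$, put
\[
I=[-T,s^*+T],\qquad h_I=\int_Ih(\p_s)\,ds,\qquad E_I=\int_IE(\p_s)\,ds .
\]
Then $|H(\p_{s^*})-H(\p)|\le C|I|\,h_I^{1-\gamma}E_I^\gamma+Ce^{-\gamma T}h_I$.
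\end{lemma}

\begin{prf}
Rescale so that $S_1(\p)=1$. Then $|Z_1(\p)|\le C$. Fix a domain $\mathcal O$ with compact closure in $\mathcal T$ that contains a zero of $A_1$ and the first factor of $B_1(\p)$ for all such $\p$.

For $(S,Z)\in\mathcal O$, let $f(S,Z,s)$ be the value of $m/A_2$ when the first pair is $(S,Z)$ and the second is that of $\p_s$. Write $A_1'=\partial A_1/\partial S$ and
\[
V=A_1\frac{\partial f}{\partial S}-A_1'\Big(f+\frac{\partial f}{\partial s}\Big).
\]
At real points, $f=A_1H$ and $V=A_1A_1'(H_1-H_2)$.

Let $|s'-s|\le\frac12$. By (\ref{co}), the values of $\ln S_2$ at $\p_s$ and $\p_{s'}$ differ by at most one. If $M_1$ is large, (\ref{mod}) and Cauchy's estimates give $|f|+|V|\le Ch(\p_{s'})$ on $\mathcal O$. Averaging over $s'\in I$ gives $|f|+|V|\le Ch_I$ on $\mathcal O\times I$. Put $\varepsilon=E_I/h_I\le C$. Lemma \ref{loc}(i), the same averaging and H\"older's inequality give $|V|\le Ch_I\varepsilon^{1/4}$ on the first factor of $B_1(\p)$. This factor contains one of finitely many fixed real balls. By the two-constants theorem, $|V|\le Ch_I\varepsilon^c$ on a fixed neighbourhood of the zero.

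At the zero, $A_1'=-X^{-d_1}/(2S)\ne0$ by (\ref{A}). So $(A_1,Z)$ are holomorphic coordinates on a polydisc of some radius $\varrho$ around it. There we have
\[
f=\sum_{n\ge0}f_n(Z,s)A_1^n,\qquad \frac V{A_1'}=\sum_{n\ge0}\Big\{(n-1)f_n-\frac{\partial f_n}{\partial s}\Big\}A_1^n .
\]
Cauchy's inequalities give
\[
|f_n|\le Ch_I\varrho^{-n},\qquad \Big|\frac{\partial f_n}{\partial s}-(n-1)f_n\Big|\le Ch_I\varepsilon^c\varrho^{-n}.
\]
Integrate this differential inequality from the left end of $I$ when $n=0$, and from the right end when $n\ge2$. For $0\le s\le s^*$ and $n\ne1$ we obtain $|f_n|\le Ch_I\varrho^{-n}(\varepsilon^c+e^{-T})$. The coefficient $f_1$ changes by at most $C|I|h_I\varepsilon^c$ on $I$. Summing over $n$ for $|A_1|\le\varrho/2$ gives
\[
|f(\cdot,s^*)-f(\cdot,0)|\le Ch_I(|I|\varepsilon^c+e^{-T}).
\]
A second use of the two-constants theorem carries this bound, with smaller exponents, to the first pair of $\p$. Since $A_1\asymp1$ there, the lemma follows.
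\end{prf}

\begin{lemma}\label{sl}
Let $\Gamma$ be a random line with density at most $\kappa$, let $\mathcal B$ be a measurable set of lines, and let $\{i,j\}=\{1,2\}$. Let $\p(t)$ be the point of $\Gamma$ with $r_i=t$. Write $\mathbb E'$ for expectation restricted to the following event: $r_j\ge0$ and $F\ge F_0$ at $\p(t)$, and every line meeting $B_{M_2}(\p(t))\cap\mathcal C$ belongs to $\mathcal B$. Then for all real $t$ and each fixed $\beta>0$,
\begin{gather*}
\mathbb E'h(\p(t))\le C\kappa\int_{\mathcal B}G,\qquad \mathbb E'E_\delta(\p(t))\le C\kappa\Delta,\\
\int_0^\infty\mathbb E'(F^{-\beta}h)(\p(t))\,dt\le C\kappa F_0^{-\beta}\int_{\mathcal B}G .
\end{gather*}
\end{lemma}

\begin{prf}
Put $\omega_l=(S_l/X_l)^{1/2}$, so that $dw=\omega_1\omega_2\,d\vol$. Fix $\q$, and suppose that $\q\in B_{M_2}(\p)$, where $\p=\p(t)$ and $r_j(\p)\ge0$. By (\ref{co}), each $\ell_l$ and each $r_l^+$ differs by $O(1)$ between $\p$ and $\q$. In particular $\nu$ is confined to an interval of bounded length.

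If $r_l(\p)\ge0$, then $|Z_l(\p)|\ge c\sqrt{X_l(\q)}$, so $z_l(\p)$ is confined to an interval of length $C\omega_l(\q)$. The same holds for $l=i$ when $t<0$, because then $z_i=t-\ell_i$ and $\omega_i(\q)\ge c$. Hence
\[
\Pr\{\q\in B_{M_2}(\p),\ r_j(\p)\ge0\}\le C\kappa\,\omega_1(\q)\omega_2(\q)\,\mathbf 1\{|r_i^+(\q)-t^+|\le C\}.
\]
Fubini's theorem gives the second bound. Together with Lemma \ref{loc}(iii) it gives, for fixed $\beta\ge0$,
\[
\mathbb E'(F^{-\beta}h)(\p(t))\le C\kappa\int_{\mathcal B}G(\Gamma')\int_{\Gamma'\cap\mathcal C}F^{-\beta}\,\mathbf 1\{|r_i-t^+|\le C\}\,dr_i\,d\Gamma' .
\]
Taking $\beta=0$ gives the first bound. The third follows from $\int_{\Gamma'\cap\mathcal C}F^{-\beta}dr_i\le CF_0^{-\beta}$.
\end{prf}

\subsection{A lower bound for the Bayes risk difference}

\begin{prf}[Proof of Theorem \ref{t3}]
For large $R$, put
\[
\mathcal B(R)=\{0\le r\le x+R^\gamma\le R,\ |\nu|\le R^\gamma\},\qquad N(R)=R^{-2-\gamma}\int_{\mathcal B(R)}G .
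\]
Thus $N(R)$ is the average of $G$ over $\mathcal B(R)$. For a large integer $n$, put
\[
q=\tfrac32,\qquad \Lambda=q^n,\qquad T=R^\gamma,\qquad T'=\Lambda^\gamma T,\qquad R'=8^{1/\gamma}\Lambda R .
\]
We compare $N(R)$ with $N'=N(R')$. Constants written $C_\Lambda$ may depend on $\Lambda$, but not on $F_0$ or $R$.

\smallskip
\emph{Step 1: a random path.} Label lines by $[\xi,r,\nu]$, where $\xi=x+T$. Draw $\Gamma=[\xi,r,\nu]$ uniformly from $\mathcal B(R)$. Put $\nu'=\Lambda^\gamma(\nu-2T)\in[-3T',-T']$ and
\[
\tilde\Gamma=\Big[\xi,\frac{\xi+r}2+\nu-\nu',\nu\Big],\quad
\Gamma_j=\Big[q^j\xi,\,q^j\frac{\xi+r}2,\,\nu'\Big],\quad
\Gamma_j'=\Big[q^{j+1}\xi,\,q^j\frac r2,\,\nu'\Big].
\]
Each of these lines has a non-negative second label and density at most $2R^{-2-\gamma}$. The density of $\Gamma_n$ is at most $2(\Lambda R)^{-2-\gamma}$.

A jump in $Z_1$ preserves $x$ and $\nu$, and a jump in $Z_2$ preserves $x+r$ and $\nu$. If $\Gamma$ meets the core, we can therefore follow this path.
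\begin{itemize}
\item[(a)] Traverse $\Gamma\cap\mathcal C$ with $r_2$ increasing, and continue along $\Gamma$ until a jump in $Z_1$ leads to the point $r_1=-T$ of $\tilde\Gamma$.
\item[(b)] Lower $\ell_2$ by $\nu-\nu'$, changing only $S_2$. This leads to the point $r_1=-T$ of $\Gamma_0$.
\item[(c)] For $j=0,\dots,n-1$, follow $\Gamma_j$ to $r_2=-T$ and jump in $Z_2$ to $\Gamma_j'$. Follow $\Gamma_j'$ with $r_2$ increasing, and jump in $Z_1$ to the point $r_1=-T$ of $\Gamma_{j+1}$.
\item[(d)] Follow $\Gamma_n$ to $r_1=0$.
\end{itemize}
In each jump, the end with $r_i=-T$ has the larger $|Z_i|$, so Lemma \ref{loc}(ii) applies. We extend segment (b) by $T$ at both ends, as Lemma \ref{rig} requires, and count the extension as part of the path. On this segment $r_2\ge0$.

\smallskip
\emph{Step 2: the location of the path.} We have $F\ge F_0$ on the part of $\Gamma$ used in (a). By (\ref{co}) and $2b_1\ge1$,
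\[
\ln F\ge\ell_2/d_2-(\ell_1+r_1^+)/d_1-C .
\]
On $\Gamma_j$ the labels satisfy $x\ge-T$ and $x-r\ge-T$. At its point $r_2=-T$, this gives
\[
\ln F\ge\frac{x-T}{d_2}+\frac{x-r-\nu'-2T}{d_1}-C\ge\frac{T'}{d_1}-CT .
\]
Along a line $F$ increases with $r_2$, and a jump changes $\ln F$ by $O(1)$. On (b), $\ln F$ is at least its value at the end on $\Gamma_0$ minus $2T$. Hence, for large $\Lambda$ and $R$, we have $F\ge e^T\ge F_0$ on (b), (c) and (d). In particular, the path ends in the core.

Next let $\p$ be on the path and $\q\in B_{M_2}(\p)\cap\mathcal C$. The line through $\q$ satisfies
\[
x\le\Lambda R+C,\qquad |\nu|\le4T'+C,\qquad r-x=\Psi(\p)+O(1),
\]
where $\Psi=r_1^++2r_2^+-\ell_2$. The function $\Psi$ is convex along lines and is unchanged by our jumps. It is at most $T$ on $\Gamma\cap\mathcal C$, at most $3T$ at the two ends of each $\Gamma_j$, and at most $7T'$ on (b). So $\Psi\le7T'$ on the whole path. Since $(R')^\gamma=8T'$, the line through $\q$ belongs to $\mathcal B(R')$ when $R$ is large.

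\smallskip
\emph{Step 3: averaging.} The number $G(\Gamma)$ is at most $G(\Gamma_n)$ plus the sum of the absolute changes of $H$ along the path. We have
\[
\mathbb EG(\Gamma)=N(R),\qquad \mathbb EG(\Gamma_n)\le C_0N',\qquad C_0=2\cdot8^{(2+\gamma)/\gamma}.
\]
By Step 2, Lemma \ref{sl} applies with $\mathcal B=\mathcal B(R')$. On the lines, we parametrize by $r_1$ where $r_2\ge0$ and by $r_2$ elsewhere. The parameter range has length at most $C_\Lambda R$. The points of (b) are the points $r_1=-T$ of translates of $\Gamma_0$, with shifts in $[-T,5T']$. For each fixed parameter or shift, the expectations over the points that lie on the path satisfy
\begin{equation}\label{av}
\mathbb Eh\le C_\Lambda N',\qquad \mathbb EE_\delta\le C_\Lambda R^{-2-\gamma}\Delta .
\end{equation}

Take $\zeta=(1+\gamma^2)/(2+\gamma)$, which is less than $\frac12$, and put $\beta=2\epsilon\zeta$. Lemma \ref{loc}(i) gives
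\[
|dH/dr_1|\le Ch^{1-\zeta}E_\delta^\zeta+CF^{-\beta}h .
\]
By H\"older's inequality and (\ref{av}), the first term contributes at most
\[
C_\Lambda R^{1-(2+\gamma)\zeta}(N')^{1-\zeta}\Delta^\zeta\le C_\Lambda R^{-\gamma^2}(N'+\Delta).
\]
The second term contributes at most $C_\Lambda Re^{-\beta T}N'$ on (c) and (d). On (a) it contributes at most $C_\Lambda F_0^{-\beta}N'$. For $r_1\ge0$ this is the third bound of Lemma \ref{sl}, and for $r_1<0$ it follows from (\ref{av}) and $F\ge F_0e^{c|r_1|}$.

The jumps contribute at most $C_\Lambda e^{-cT}N'$. By Lemma \ref{rig}, Lemma \ref{loc}(i) and (\ref{av}), segment (b) contributes at most
\[
C_\Lambda T^2\big\{R^{-(2+\gamma)\gamma}(N')^{1-\gamma}\Delta^\gamma+e^{-cT}N'\big\}.
\]
Since $T^2=R^{2\gamma}\le R$, adding these bounds gives
\begin{equation}\label{rec}
N(R)\le\big\{C_0+C_\Lambda(F_0^{-\beta}+R^{-\gamma^2}+Re^{-cT})\big\}N(R')+C_\Lambda R^{-\gamma^2}\Delta .
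\end{equation}

\smallskip
\emph{Step 4: iteration.} Choose $\Lambda$ so large that Step 2 holds and $\Lambda^{\gamma^2}\ge2(C_0+1)$. Then choose $F_0$, and finally $R_0$, so that (\ref{rec}) holds for all $R\ge R_0$ with the factor in braces at most $C_0+1$. We also take $R_0$ so large that a set of lines of positive measure in $\mathcal B(R_0)$ meets the core. None of these choices depends on $\pi$.

Since $\pi$ has finite support, $H\le C_\pi\prod_iX_i^{d_i}e^{-c_\pi X_i}$, with constants that now depend on $\pi$. On the core $X_i^{d_i}\asymp e^{z_i}$. Hence $G\le C_\pi e^{-|z_1|-|z_2|}$ and $N(R)\le C_\pi R^{-2}$. When (\ref{rec}) is iterated, the remainder therefore tends to zero. We obtain
\[
N(R_0)\le2C_\Lambda\Delta .
\]

For a fixed parameter point $\theta_0$, positivity of the mixture gives $N(R_0)\ge c\,\pi\{\theta_0\}$. Consequently, for some $c_1>0$,
\begin{equation}\label{key}
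\Delta(\pi,\delta)\ge c_1\,\pi\{\theta_0\}.
\end{equation}
After $c_1$ is divided by four, this holds for every finitely supported prior. Indeed, averaging a prior over the sign changes keeps at least a quarter of the mass at $\theta_0$. It does not increase $\Delta$, because $\delta$ is even and the Bayes risk is concave.

\smallskip
\emph{Step 5: a dominating estimator.} We use the minimax theorem in the following form (see \cite[Chapter 2]{LC}). Let $\varrho$ be a real function on a parameter set $\Theta_0$. If the Bayes risk of every finitely supported prior $\pi$ on $\Theta_0$ is at most $\int\varrho\,d\pi$, then some rule has risk at most $\varrho$ on $\Theta_0$. This applies because the model is dominated and the loss is non-negative and lower semicontinuous on the compact action space $[0,\infty]$. Randomization is removed by Jensen's inequality.

Let $\Theta_0$ be the set of points of $\Theta$, or of $\Theta_+$, where $\delta$ has finite risk. If it is empty, then $\delta_*$ dominates $\delta$. Otherwise choose $\theta_0\in\Theta_0$ and put $\varrho=\mathcal R(\cdot,\delta)-c_1\mathbf 1_{\{\theta_0\}}$. By (\ref{key}), some estimator has risk at most $\varrho$ on $\Theta_0$. This estimator dominates $\delta$.
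\end{prf}

\subsection{Special loss functions}

Theorems \ref{t2} and \ref{t3} give the following complete answers on $\Theta$.

\begin{corollary}
In Model II under the quadratic loss $L_1$, with $p_2\ge5$, the estimator $\delta_*$ is admissible on $\Theta$ if and only if $p_1\le5$ and $p_2\le11$.
\end{corollary}

\begin{corollary}
In Model II under the entropy loss $L_2$, with $p_2\ge3$, the estimator $\delta_*$ is admissible on $\Theta$ if and only if $p_1\le7$ and $p_2\le9$.
\end{corollary}

On $\Theta_+$, the natural candidate is the generalized Bayes estimator $\delta_+$ for the prior $\pi_*$ restricted to $\lambda\ge1$. It is smooth and exceeds one, so it always gives a positive estimate of $\sigma_r$.

\begin{corollary}
In Model II, $\delta_+$ is inadmissible on $\Theta_+$ under $L_1$ when $n_1\ge7$, and under $L_2$ when $n_1\ge9$.
\end{corollary}

\begin{prf}
These conditions say that $b_1\ge4$. Let $P_j$ be the probability measure on $(\alpha,\mu)$ that is proportional to the integrand of the mixture $\partial_j(A_1A_2)$. By the proof of Lemma \ref{reg},
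\[
\delta_+/\delta_*=P_2(\alpha_1\le\alpha_2)/P_1(\alpha_1\le\alpha_2).
\]
Under either measure, (\ref{A}) gives $\mathbb E\alpha_1\le C/S_1$ and $\mathbb Ee^{-s\alpha_2/2}\le C(S_2/s)^{b_2}$. Take $s=\sqrt{S_1S_2}$. For $F=S_1/S_2\ge1$, Markov's inequality yields
\[
P_j(\alpha_1>\alpha_2)\le P_j(\alpha_1>1/s)+P_j(\alpha_2<1/s)\le CF^{-1/4}.
\]
So Theorem \ref{t3} applies with $\epsilon=1/5$.
\end{prf}

\begin{example}
The catapult experiment analysed in \cite{MP} has $n_1=8$ and $n_2=3$. In Model I, the smooth estimator is admissible on $\Theta$. If a linear trend across the three replicates is fitted, then $(p_1,p_2)=(7,15)$. The estimator $\delta_*$ is then inadmissible on $\Theta$ under $L_1$ and $L_2$, and $\delta_+$ is inadmissible on $\Theta_+$ under $L_1$.
\end{example}

\section{Conclusion}

We examined the limits of smooth improvement for the ratio of variance components. In the one-way model, under the quadratic, entropy and symmetric losses, the smooth estimator of \cite{MP} can be improved only by using $\sigma_1^2\ge0$. With one within-group covariate, under quadratic or entropy loss, the same method is admissible on $\Theta$ exactly when $\max(b_1,b_2)<4$. This also settles the admissibility of the generalized Bayes double shrinkage estimator for two normal samples. Beyond the threshold an improvement exists, but it must depend on the unit of measurement.

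We have not given a formula for a dominating estimator or estimated the size of its gain. We have also not settled Model II under the symmetric loss, or the admissibility of $\delta_+$ when $b_1<4$.

\end{document}
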